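# THE WORST CASE OF THOMPSON SAMPLING ON FORTY-SEVEN BERNOULLI ARMS CAN HAVE ANY RIGHT-COMPUTABLE EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Thompson sampling on Bernoulli arms, with exact posterior draws from a prior that is a finite mixture of products of rescaled Beta laws and point masses. At each horizon $T$, its worst-case regret $W_T$ over all instances is an algebraic number that can be computed exactly. We ask how these numbers can grow. (i) For every $\gamma\in[1/2,1]$ that is the limit of a computable nonincreasing sequence of rationals, there is such a prior on 47 arms with $W_T=T^{\gamma+o(1)}$. The prior has full support and can be taken arbitrarily close in total variation to the uniform prior. (ii) No algorithm distinguishes the priors with $W_T=T^{1/2+o(1)}$ from those with $W_T=T^{1-o(1)}$. (iii) For one fixed prior, $\log W_T/\log T$ converges to an uncomputable number. (iv) The horizon from which Thompson sampling beats every explore-then-commit rule has no computable bound in terms of the prior. The proof makes the pull counts run a program that enforces its own correctness from every starting state, and then bounds the regret uniformly over the cube of instances.

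## 1. Introduction

**The algorithm.** There are $K$ arms with Bernoulli rewards and unknown means $\mu\in[0,1]^K$. Given a prior $\Pi$ on the cube, Thompson sampling [22] draws $\theta$ from the current posterior in each round and plays the arm with the largest $\theta_a$. Ties are broken uniformly; they have probability zero under the priors built below.

Call $\Pi$ *elementary* if it is a finite mixture, with rational weights, of product measures whose factors are of two kinds: the point mass at $0$, and Beta laws with integer parameters rescaled to rational subintervals of $[0,1]$. Independent $\mathrm{Beta}(1,1)$ priors are the simplest example.

**The quantity.** If $A_t$ is the arm played in round $t$, the regret and its worst case are

$$R_T(\mu)=\mathbb E_\mu\sum_{t\le T}\big(\max_a\mu_a-\mu_{A_t}\big),\qquad W_T=\max_{\mu\in[0,1]^K}R_T(\mu).$$

Every algorithm has $W_T\ge c\sqrt T$ for $K\ge2$ [4], and trivially $W_T\le T$. We say that $\Pi$ *has exponent* $\gamma$ if $\log W_T/\log T\to\gamma$.

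**What is in print.** Our starting point is [16], which certifies $W_T$ for two arms with uniform priors at horizons up to 17. It also finds that Thompson sampling overtakes explore-then-commit at horizon 11. Its closing questions ask how $W_T$ behaves at large horizons and how its transition horizons depend on the prior.

For independent uniform priors the exponent is $1/2$, by Agrawal and Goyal [1]; Jin, Xu, Xiao and Anandkumar [15] give the bound $O(\sqrt{KT\log K})$. When the instance is drawn from the prior, the regret is at most $14\sqrt{KT}$ for every prior [6], and Hong et al. [13] give Bayesian bounds adapted to mixtures. On fixed instances the prior is known to matter [12, 18], and misspecification can prevent beliefs from settling [7]. We know of no published result on which worst-case exponents are possible, or on whether the exponent can be computed.

Hanneke and Yang [10] show that the learnability of some infinite-armed bandit classes is independent of ZFC. Andrade, Frongillo and Piliouras [2] show that replicator dynamics in games can simulate Turing machines. Closest in technique is the undecidability of stability for Skorokhod problems, by Gamarnik and Katz [9]. Their reduction is deterministic, has a prescribed starting state, and uses a growing dimension. They name two obstacles to going further: trajectories that encode no computation, and noise that must be controlled forever. Both have to be overcome here.

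**Results.** A real number is *right-computable* if it is the limit of a computable nonincreasing sequence of rationals. Every computable number qualifies, and so do some uncomputable ones. All statements concern elementary priors with full support on $[0,1]^{47}$.

(i) *The exponents.* Every right-computable $\gamma\in[1/2,1]$ is the exponent of such a prior, which can be taken arbitrarily close to the uniform prior (Theorem 7.1).

(ii) *No criterion.* It is undecidable whether the exponent is $1/2$ or $1$, even under the promise that it is one of the two (Corollary 7.2(a)).

(iii) *No formula.* One fixed prior has an uncomputable exponent. If ZFC is consistent, another has exponent $1$, yet ZFC cannot exclude $1/2$ (Corollary 7.2(b),(c)).

(iv) *Explore-then-commit.* The analogue of the horizon 11 in [16] has no computable bound (Corollary 7.3).

The priors are built for the purpose, and nothing here weakens the guarantees for the uniform prior. We do not claim that every exponent is right-computable, or that 47 arms are needed.

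**Method.** One arm, the *idle* arm, has mean near $1/2$ on the hard instances. One component of the prior, the *trap*, says that all other arms are worthless. A second, the *guard*, corrects the trap, but its weight falls like $2^{-\alpha N}$ after $N$ failures on the other arms. The *gates* distribute these $N$ pulls according to a program, giving the least-pulled arm a share $\beta$.

If that arm is in fact slightly better than the idle arm, all its pulls fail with probability about $2^{-\beta N}$. The trap then lasts until $\log_2T\approx\alpha(1-\beta)N+\beta N$. The exponent is therefore a function of $\beta$, and the program decides which $\beta$ can be sustained.

The recursion that handles arbitrary starting states is a version of Hooper's [14]. Coding stacks by piecewise affine maps follows Moore [20] and Blondel et al. [5], and computing with piecewise constant velocities goes back to [3]. The use of fluid limits is standard in queueing [8]. The form of the theorem was suggested by Hochman and Meyerovitch's description of the entropies of shifts of finite type [11].

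## 2. Preliminaries

Write $\nu_a$ for the number of pulls of arm $a$ so far and $\hat\mu_a$ for its empirical mean, with $\hat\mu_a=1/2$ if $\nu_a=0$. Write $\mathbb P_t$ for probability given the history before round $t$. Constants $c,C>0$ may depend on the prior and on fixed auxiliary parameters, but not on $T$, the instance or the history. Distances use the supremum norm, and $|n|$ is the sum of the entries of a nonnegative vector $n$.

### 2.1. Each horizon is computable

**Proposition 2.1.** *For an elementary prior, $W_T$ is an algebraic number computable from the prior and $T$.*

*Proof.* Each action probability is a ratio of integrals of rational polynomials over rational polytopes, so it is a computable rational. Hence $R_T$ is a rational polynomial on each region where a given arm is best. Quantifier elimination over the reals computes its maximum. ∎

### 2.2. Samples are close to the truth

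**Lemma 2.2.** *Suppose that $\Pi$ gives every subcube of side $1/T$ mass at least $T^{-C}$, for all $T\ge2$. There is $C_1\ge1$ such that, with $w(n)=C_1\sqrt{\log T/\max(n,1)}$, the following holds on every instance with probability at least $1-1/T$. Every round $t\le T$ is* typical*, meaning that for all arms*

$$|\hat\mu_a-\mu_a|\le w(\nu_a),\qquad|\hat\mu_a-\theta_a|\le w(\nu_a).$$

*Proof.* The first inequality follows from Hoeffding's inequality and a union bound.

The likelihood $\mathcal L$ of the history is a product of at most $T$ nonnegative affine functions. So $\mathcal L\ge\mathcal L(\mu)/4$ on the subcube $(1-1/T)\mu+[0,1/T]^K$, and $\int\mathcal L\,d\Pi\ge T^{-C}\mathcal L(\mu)/4$. Summing over histories, the second inequality fails in round $t$ with probability at most

$$4T^C\int\mathbb P_\theta\big(|\hat\mu_a-\theta_a|>w(\nu_a)\text{ for some }a\big)\,d\Pi(\theta).$$

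Apply Hoeffding's inequality again and take $C_1$ large. ∎

### 2.3. Two estimates for one arm

Let an arm have $S$ successes in $n$ pulls, and put $L(x)=x^S(1-x)^{n-S}$. For $0<y<1$ define

$$g_n=\frac{\int_0^yL}{\int_y^1L},\qquad g_n'=\frac{\mathbf 1\{S=0\}}{\int_y^1L}.$$

**Lemma 2.3.** *If the arm has mean $\mu=y+\Delta$ with $\Delta>0$, then*

$$\mathbb E g_n\le\frac8{(n+1)\Delta^2},\qquad\sum_{n\ge0}\mathbb Eg_n'\le\frac1{\Delta^2},\qquad\sum_{n\le N}\mathbb Eg'_n\le\frac{N+1}\Delta.$$

*Proof.* The last two bounds follow from $\mathbb Eg_n'=(n+1)(1-\mu)^n(1-y)^{-n-1}$.

Since $g_n$ decreases in $S$, its expectation does not decrease when $\mu$ is replaced by a point of $I=[y+\Delta/2,\mu]$. Let $P_S$ be the law with density proportional to $L$. Averaging over $I$ gives

$$\mathbb Eg_n\le\frac2{(n+1)\Delta}\sum_{S=0}^n\frac{P_S(I)\,P_S[0,y]}{P_S[y,1]}.$$

Put $z=y+\Delta/4$. If $S\le nz$, then $(\log L)'\le-4(nz-S)$ on $[z,1)$. Shifting $I$ left by $\Delta/4$ gives $P_S(I)\le e^{-\Delta(nz-S)}P_S[y,1]$. If $S\ge nz$, shifting $[0,y]$ right by $\Delta/4$ similarly gives $P_S[0,y]\le e^{-\Delta(S-nz)}$. The sum is therefore at most $2/(1-e^{-\Delta})\le4/\Delta$. ∎

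**Lemma 2.4.** *Let $n\ge1$, $u=|2S/n-1|$ and $0\le y<1$. Let $X$ have density proportional to $L$ on $[y,1]$, and put $x^*=\max(y,S/n)$. Then for $q\ge1$,*

$$\mathbb E|X-x^*|^q\le C_qn^{-q/2},\qquad\mathbb E|2X-1|\ge\frac c{\sqrt n+nu}.$$

*In particular, for $y=0$ we have $\mathbb E|2X-1|^q\asymp(u+n^{-1/2})^q$.*

*Proof.* The mode is $x^*$ and $(\log L)''\le-n$. So $|X-x^*|$ is stochastically dominated by the absolute value of a centred Gaussian of variance $1/n$.

For the second bound put $\eta=1/(12(\sqrt n+nu))$. On $|x-1/2|\le3\eta$ we have $|(\log L)'|\le6n(u/2+3\eta)\le1/(2\eta)$. Shifting $[1/2-\eta,1/2+\eta]\cap[y,1]$ right by $2\eta$ thus loses at most a factor $e$ of its mass. Hence $\mathbb P(|X-1/2|\ge\eta)\ge1/(1+e)$.

The last claim follows from the two bounds and Jensen's inequality. ∎

### 2.4. Charging rounds to pulls

We use the following device from [1]. Let $f_n\ge0$ depend on the first $n$ rewards of arm $a$. Since $a$ is played at most once with $\nu_a=n$, any events $B_t$ satisfy

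$$\mathbb P_t(B_t)\le f_{\nu_a}\,\mathbb P_t(A_t=a)\ \text{ for all }t\quad\Longrightarrow\quad\sum_{t\le T}\mathbb P(B_t)\le\sum_{n<T}\mathbb Ef_n.\tag{1}$$

## 3. A program that runs forever only above a threshold

A *printer* is a two-counter machine that starts with empty counters and never halts. It has two extra kinds of step: *print* a binary digit, and *test*. The digits $e_1,\dots,e_i$ printed since the previous test form a block of value $\omega=e_i/2+e_{i-1}/4+\dots+e_1/2^i$.

The printer *approximates* $\kappa\in[0,1/2]$ if every tested block has $\omega+2^{-i}\le\kappa$ and, when $\kappa>0$, the numbers $\omega-2^{-i}$ have supremum $\kappa$. Until Section 7, $M$ is a printer that approximates $\kappa$. All constructions use only the text of $M$.

**Lemma 3.1.** *From $M$ one can compute an integer $\Lambda\ge625$, a finite union $Q\subset\mathbb R^9$ of disjoint compact rational polytopes, a map*

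$$F:Q\to\{\xi\in[1,\infty)^9:|\xi|=50\}$$

*that is rational affine on each polytope, and a rational affine function $\rho(\xi)$ with $\rho(F\xi)=\rho(\xi)\in[0,1]$ on $Q$. They have the following properties.*

(a) *If $Q$ contains arbitrarily long orbits with a given value of $\rho$, then $\rho\ge\kappa$.*

(b) *For every $\rho\in(\kappa,1)$ there is an infinite orbit $(\xi_j^*)$ with that value, lying in $\{\xi\ge1,\ |\xi|=50\}$ and at positive distance from the complement of $Q$. For small $\delta$, any sequence with $\|\xi_0-\xi_0^*\|\le\delta$ and $\|\xi_{j+1}-F\xi_j\|\le\delta\Lambda^{-j/2}$ satisfies $\|\xi_j-\xi_j^*\|\le C\delta$ for all $j$.*

*Proof.* **The program.** It has two stacks $X,Y$ of tokens and markers. Three further *work stacks* hold the two counters of $M$ in unary and the printed digits. There are also real registers $v$ and $\rho$. Pushing the digit $e$ replaces $v$ by $(v+e)/2$, and popping it replaces $v$ by $2v-e$. The register $\rho$ never changes.

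The procedure $\mathrm{Run}(X,Y)$ is:

1. Push a marker on $Y$ and on each work stack, and put $M$ in its initial state.
2. While $X$ has a token on top: pop $X$; call $\mathrm{Run}(Y,X)$; push a token on $Y$; perform one step of $M$.
3. While $Y$ has a token on top: pop $Y$; call $\mathrm{Run}(Y,X)$; push a token on $X$; pop each work stack whose top is not a marker.
4. Pop the four markers and return.

The main loop repeats forever: push a token on $Y$ and call $\mathrm{Run}(Y,X)$.

Lines 1 and 4 are single steps, and $M$ reads a marker as an empty counter. One work-stack marker records the place of the call and the caller's state of $M$. The names $X,Y$ are exchanged at every call and every return. The program *stops* if $v\notin[-1,2]$, if a test finds $v>\rho$, or if the top symbols do not fit the current instruction.

The *budget* of a call is the number of consecutive tokens on top of $X$ when it enters line 1. Stacks may be infinite, so the budget may be too. A call of finite budget makes only calls of smaller budget. By induction, it either stops the program or returns with all stacks and $v$ restored.

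Suppose $\rho>\kappa$, and start in the main loop with $v=1/2$ and a marker on top of each stack. Then $v$ stays in $[0,1]$, and every test finds $v\le\kappa$. The program runs forever and never pops the initial markers.

Suppose $\rho<\kappa$. We claim that the program stops from *every* configuration. For some $H$, the first $H$ steps of $M$ test a block with $\omega-2^{-i}>\rho$. So any call of budget at least $H$ stops the program. In an infinite run, therefore, every call that enters line 1 has budget below $H$ and returns without effect. Delete these calls from the run.

What remains cannot reach the main loop, whose budgets grow without bound. It cannot stay in line 2, where each pass raises the next budget. It cannot stay in line 3, where each pass lowers a finite budget. So it performs infinitely many returns.

Let $y_i$ be the number of tokens on top of $Y$ just after the $i$-th return. Control is then just after a call in line 2 or 3, with one token about to be pushed. Before the next return, that token and the other $y_i$ are all moved to $X$, which is then renamed $Y$. Thus $y_{i+1}\ge y_i+1$. But when $y_i\ge1$, line 3 makes a call of budget at least $y_i-1$. This contradicts the bound $H$.

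**The map.** Keep the control state as the top symbol of a sixth stack. Each step then replaces the top symbol of each stack by a word of length at most two. Identify the symbols with $1,3,\dots,b-2$ for an odd $b\ge5$, and put $\Lambda=b^4$. Let $\psi_e(t)=(e+t)/b$, and let $\psi_w$ be the composition of these maps along a word $w$. The intervals $\psi_e[0,1]$ are disjoint.

Each non-stopping choice of six top symbols defines a polytope. Its six stack coordinates lie in the corresponding intervals, $v\in[-1,2]$, $\rho\in[0,1]$, and $v\le\rho$ if the step is a test. On this polytope $F$ updates $v$ as prescribed, and acts by $\psi_w\psi_e^{-1}$ on a stack whose top $e$ is replaced by $w$.

Translate all eight coordinates by 4, so that their images are at least 1 and sum to at most 43. Add a ninth coordinate, ranging over $[0,51]$, which $F$ ignores on input and sets so that the output sums to 50.

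For (a), compactness gives an infinite orbit. Expand each stack coordinate of its first point into symbols for as long as possible, and continue arbitrarily if the expansion ends. The orbit never reads the continuation, since it would leave $Q$ first. So it describes an infinite run, and $\rho\ge\kappa$.

For (b), take the infinite run above and code a finite stack content $w_j$ by $\psi_{w_j}(1/2)$. This point is at least $b^{-2}$ from the ends of its interval, and the other constraints hold with fixed slack. Write the perturbed coordinate as $\psi_{w_j}(\zeta_j)$. Since $w_j$ has length at most $j+1$, we have $|\zeta_{j+1}-\zeta_j|\le b^{j+2}\delta b^{-2j}$ as long as the two sequences lie in the same polytopes. By induction they always do, and $|\zeta_j-1/2|\le C\delta$. The same argument applies to $v$, using the maps $(v+e)/2$, and to $\rho$. ∎

## 4. Counts that only increase can run the program

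Use 23 *letters*, each with a count. There are four clock counts $c_i$ with $i\in\mathbb Z/4$, two banks $x^0,x^1\in\mathbb R_+^9$ indexed modulo 2, and an output count $n_h$. Let $n$ be the vector of all counts. The 22 letters other than $h$ are *machine letters*, and $\Sigma$ is the sum of their counts. Put

$$\Sigma_0=\frac{\Lambda+1}{\Lambda-1}+\frac{50}\Lambda+\frac{50}{\Lambda^2}<2,\qquad B=4\Lambda^3,\qquad k=8\Lambda B,\qquad\beta(\rho)=\frac\rho{k+2\rho}.$$

**The clock.** Let $\sigma_i=c_{i-1}-c_{i+1}$, so that $\sigma_{i+2}=-\sigma_i$ and $\sigma=(\sigma_0,\sigma_1)$ is a point of the plane. *Sector $i$* is the region $-\sigma_i/\Lambda\le\sigma_{i+1}\le\Lambda\sigma_i$. The four sectors cover the plane, and raising $c_i$ moves $\sigma$ across sector $i$ with $\sigma_i$ fixed.

In sector $i$, call $s=\sigma_i$ the *scale* and $\xi=\Lambda x^{i-1}/s$ the *reading*. The sector has two windows, each with its own letters and targets:

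| window | position | letters | targets |
|---|---|---|---|
| output | $0\le\sigma_{i+1}\le s$ | $h$ | $2\Lambda\Sigma_0\,\rho(\xi)\,s/k$ |
| step | $2s\le\sigma_{i+1}\le3s$ | bank $x^i$ | $sF(\xi)$ |

**The rule.** Let $V$ be the closed cone of states such that:

- $\|\sigma\|$ and all machine counts are at least $\Sigma/B$;
- $n_h\le\Sigma/(2B)$;
- $\xi\in Q$ whenever $\sigma$ is in the interior of a window.

At a state of $V$, a window's letter is *enabled* if $\sigma$ is in that window, $\xi\in Q$, and its count is at most its target. The clock letter $c_i$ is enabled in sector $i$, unless $\sigma$ is in the interior of a window with a letter strictly below target.

In addition, on the closure of $\mathbb R_+^{23}\setminus V$, every letter of least count is enabled.

Let $E_l$ consist of the origin and the states where $l$ is enabled. These sets cover $\mathbb R_+^{23}$. Each is a computable finite union of closed rational polyhedral cones, because on each polytope of $Q$ the targets are linear in $(s,x^{i-1})$.

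A *fluid path* is a coordinatewise nondecreasing map $n:[0,1]\to\mathbb R_+^{23}$ with $|n(t)|=t$, such that $n_l$ is locally constant whenever $n\notin E_l$ and $n_l>\min n$. Thus a least count is always allowed to rise.

**Lemma 4.1.** *Every fluid path has $\min n(1)\ge2\beta(\kappa)$.*

*Proof.* At a nonzero state of $V$, the letter $h$ is strictly least. Suppose that the path leaves $V$ and later re-enters it. Just before the re-entry only $n_h$ moves. But lowering $n_h$ keeps a state in $V$, a contradiction. So the times spent in $V$ form an interval $[0,t^*]$.

Suppose $t^*>0$. On $(0,t^*]$, machine letters move only when enabled, and $\sigma\ne0$. Inside sector $i$ only $c_i$ moves the clock. Near the ray that ends the sector only $c_i$ and $c_{i+1}$ do, and both strictly increase $\sigma_{i+1}-\Lambda\sigma_i$. So the clock neither slides along this ray nor crosses it backwards. It follows a square spiral, with the scale multiplied by $\Lambda$ at each turn. Since $\sigma\to0$ as $t\to0$, it has crossed infinitely many sectors by any positive time.

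Consider a sector $i$ of scale $s$. Its reading $\xi$ is constant. On entry, each count of $x^i$ is at most the largest of its earlier targets, hence at most $50s/\Lambda^2<s$. These counts rise only while they are at most their targets, and the clock crosses the step window only when none is below target. So if the sector is completed, then $\xi\in Q$ and $x^i=sF(\xi)$, and the next reading is $F(\xi)$. All readings therefore share one value $\rho$, and $\rho\ge\kappa$ by Lemma 3.1(a).

When the clock reaches an output window of scale $s$, the spiral has length $s(\Lambda+1)/(\Lambda-1)$, and the banks sum to $50s/\Lambda+50s/\Lambda^2$. Hence $\Sigma=\Sigma_0s$ at that moment.

Let $s$ be the scale of the last output window whose interior has been entered by time $t^*$. At that time $n_h\ge2\Lambda\Sigma_0\rho s/k$ and $\Sigma\le\Sigma_0\Lambda s$. So $n_h\ge2\kappa\Sigma/k$, which says that $\min n(t^*)\ge2\beta(\kappa)t^*$. This also holds when $t^*=0$.

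After $t^*$ only least counts rise. So $\min n$ grows at rate at least $1/23\ge2\beta(\kappa)$. ∎

**Lemma 4.2.** *Let $\rho\in(\kappa,1)$ and $A\ge1$. There are states $n_j^*$, $j\ge0$, with $|n_j^*|=\Lambda^j|n_0^*|$, whose least count is that of $h$ and equals $2\beta(\rho)|n_j^*|$, such that the following holds for all large $s$.*

*Start at a lattice point within distance 2 of $sn_0^*$. Repeatedly add 1 to the count of any letter $l$ with $\operatorname{dist}(n,E_l)\le A\sqrt{|n|}$. Then all counts stay above $c|n|$, and for every $j$ the path comes within $Cs^{1/2}\Lambda^j$ of $sn_j^*$.*

*Proof.* Take the orbit of Lemma 3.1(b). Let $n_0^*$ lie at the start of the output window of sector 0, at scale 1. Give it the clock counts of the spiral from the origin, and set $x^1=\xi_0^*/\Lambda$, $x^0=\xi_0^*/\Lambda^2$ and $n_h=2\rho\Sigma_0/k$. Follow the rule exactly, and let $n_j^*$ be the state on reaching the $j$-th subsequent output window. There $\Sigma=\Sigma_0\Lambda^j$ and $n_h=2\rho\Sigma/k$, as required.

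Between $n_j^*$ and $n_{j+1}^*$, both $\|\sigma\|$ and the machine counts are at least $\Lambda^{j-2}$. Also $\Sigma\le2\Lambda^{j+1}$ and $n_h\le\Sigma/(4B)$. So the inequalities defining $V$ hold with a factor 2 to spare, and the readings stay away from the complement of $Q$. A conic neighbourhood of fixed width of these states therefore lies in the interior of $V$.

Now follow the lattice path while it stays in the neighbourhood of half that width, and put $e_j=(s\Lambda^j)^{1/2}$. In the $j$-th sector, every letter used is enabled at an interior point of $V$ within distance $O(e_j)$. This has three consequences.

- Away from the boundary rays, only $c_j$ moves the clock and the bank $x^{j-1}$ is fixed. So the scale $s_j$, the reading $\xi_j$ and the targets are constant.
- A window's letters move only near that window, and only while at most $O(e_j)$ above target. The clock passes the middle of the window only when none is more than $O(e_j)$ below target. So the clock gets through, leaving each letter within $O(e_j)$ of its target.
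- Near the final ray, each step raises $\sigma_{j+1}-\Lambda\sigma_j$ by at least 1. So the turn takes $O(e_j)$ steps.

Hence, with constants independent of $j$ and $s$,

$$s_{j+1}=\Lambda s_j+O(e_j),\qquad\xi_{j+1}=F(\xi_j)+O(1/e_j).$$

Sum the first relation and apply Lemma 3.1(b) to the second. This gives $s_j=s\Lambda^j(1+O(s^{-1/2}))$ and $\xi_j=\xi_j^*+O(s^{-1/2})$. All counts are thus correct up to relative error $O(s^{-1/2})$. For large $s$ this keeps the path in the smaller neighbourhood, which closes the induction. ∎

## 5. Thompson sampling follows the rule

Arm 0 is the idle arm. Each letter $l$ has two *twin* arms $l^+,l^-$, giving $d=46$ *working* arms. From now on $\nu$ is the vector of working counts, $N=|\nu|$, and $n_l=\nu_{l^+}+\nu_{l^-}$. Write $a'$ for the twin of $a$.

**Lemma 5.1.** *One can compute finitely many integer linear forms $r(\nu)=\sum_br_b\nu_b$, each assigned to a working arm, as follows. All coefficients are at least 2, and that of the assigned arm is strictly the largest. If $\phi_a$ is the minimum of the forms assigned to a twin $a$ of $l$, then*

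$$\phi_a(\nu)=J\operatorname{dist}(n,E_l)+D(\nu_a-\nu_{a'})+G(\nu),\tag{2}$$

*where the constants $J,D\ge1$ and the function $G$ do not depend on $a$.*

*Proof.* Write $\operatorname{dist}(\cdot,E_l)=\min_if_{li}$, where $f_{li}$ is the distance to a convex rational polyhedral cone. By linear programming duality, $f_{li}$ is a maximum of finitely many rational linear forms.

Let $f$ be the sum of all the $f_{li}$. Then $\operatorname{dist}(\cdot,E_l)-f=\min_i(f_{li}-f)$ is a minimum of finitely many rational linear forms. Multiply all these forms by a common denominator $J$, obtaining integer forms $\chi$ with coefficients at most $P$ in absolute value. For each such $\chi$ and each twin $a$ of its letter, take

$$r(\nu)=\chi(n)+(3P+3)N+(2P+1)(\nu_a-\nu_{a'}).$$

The coefficient of $\nu_a$ is at least $4P+4$, and all others lie in $[2,4P+3]$. ∎

Let $\phi=\min_a\phi_a$, and let $\bar r$ be the largest coefficient of any form. Put

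$$\ell=\frac1{10k},\qquad\alpha=-\log_2(1-\ell)\in[\ell,2\ell],\qquad m=\frac{12\bar r}\ell.$$

Let $\lambda_q$ have density $(q+1)|2x-1|^q$ on $[0,1]$, and let $U[x,1]$ be the uniform law on $[x,1]$. The prior $\Pi_M$ is the equal mixture of the following components.

| component | idle arm | each working arm $b$, independently |
|---|---|---|
| trap | $\lambda_m$ | $\delta_0$ |
| guard | $\lambda_m$ | $U[\ell,1]$ |
| base | $\lambda_{2m}$ | $\frac12\delta_0+\frac12U[0,1]$ |
| one gate for each form $r$ | $\lambda_0$ | $U[1-2^{-r_b},1]$ |

This prior is elementary. The base gives it full support and the mass condition of Lemma 2.2. We regard each posterior sample as labelled by its component. For each $\eta>0$,

$$\text{on }\{|\theta_0-\tfrac12|\ge\eta\},\text{ every component is at most }C_\eta\text{ times the base.}\tag{3}$$

The same comparison then holds in every posterior.

A history is *silent* if every working pull so far has failed. The trap can be sampled only at silent histories, and it always plays the idle arm. A pull of a working arm $a$ is *obedient* if $\phi_a\le\phi+\sqrt N$. It is *regular* if it is obedient or $\nu_a\le\min\nu+\sqrt N$. Let $p$ be the conditional probability that the next pull is a working pull.

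**Lemma 5.2.** *At every silent history with $N\ge1$:*

(a) *a gate sample with $\theta_0<3/4$ produces a disobedient pull of $a$ with probability at most $C(2^{-\sqrt N}+2^{-\nu_a})p$;*

(b) *an irregular pull with $\theta_0\ge1/8$ has probability at most $Ce^{-c\sqrt N}p$;*

(c) *an irregular pull with $\theta_0<1/8$ has probability at most $CN^{-1/2}$.*

*Proof.* (a) Under the gate $r$, the working arms have marginal likelihood

$$2^{-r(\nu)}\prod_b(\nu_b+1)^{-1}.\tag{4}$$

The idle factor is the same for all gates, and a gate sample with $\theta_0<3/4$ always plays a working arm. So the gates with $r(\nu)>\phi+\sqrt N$ contribute at most $C2^{-\sqrt N}p$.

Any other gate is obedient when it plays its assigned arm $b$. Playing $a\ne b$ requires $1-\theta_a\le2^{-r_b}$. This has conditional probability $2^{-(r_b-r_a)(\nu_a+1)}\le2^{-\nu_a}$.

(b) An irregular arm has $\nu_a>\min\nu+\sqrt N$. Given $\theta_0=x\ge1/8$, the probability that $\theta_a>x$ is

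$$\frac{(1-x)^{\nu_a+1}}{\nu_a+2}\ \text{ under the base},\qquad\Big(\frac{1-x}{1-\ell}\Big)^{\nu_a+1}\ \text{ under the guard}.$$

Each is at most $0.9^{\sqrt N}$ times its value for a least-pulled arm, and the latter event forces a working pull. Gates are covered by (a) when $\theta_0<3/4$, and by (3) otherwise.

(c) By (3) it suffices to consider the base. There $\theta_a>0$ has probability $1/(\nu_a+2)\le N^{-1/2}$. ∎

**Lemma 5.3.** *Let $\delta>0$ and $N_T\asymp\log T$. On every instance with $\mu_0\ge1/4$, with probability $1-O(1/T)$, every silent history of length at most $T$ with $N\le N_T$ satisfies*

$$\min\nu\ge\beta(\kappa)N-\delta N_T.\tag{5}$$

*Proof.* Fix $\eta>0$, and consider irregular pulls at silent histories with $\eta N_T\le N<N_T$.

By Lemma 5.2(b), each successive working pull is irregular with $\theta_0\ge1/8$ with conditional probability $o(1)$. In typical rounds, $\theta_0<1/8$ requires $\nu_0\le C\log T$. So the other irregular pulls occur in the first $O(\log T)$ rounds, each with conditional probability $o(1)$ by Lemma 5.2(c).

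A union bound over sets of positions bounds the probability of $\eta N_T$ irregular pulls of either kind by

$$2^{O(\log T)}\,o(1)^{\eta N_T}+1/T=O(1/T).$$

Outside this event there are at most $3\eta N_T+1$ irregular pulls in all.

We claim that this implies (5) when $\eta$ is small and $T$ is large. Otherwise there are pull sequences of length $N\to\infty$, with $o(N)$ irregular pulls, that end with $\min\nu\le(\beta(\kappa)-\delta)N$. Rescale them by $N$ and pass to a uniformly convergent subsequence.

In the limit, $\nu_a$ is locally constant whenever $\phi_a>\phi$ and $\nu_a>\min\nu$. By (2), both inequalities hold when $\nu_a>\nu_{a'}$, so twins stay equal. Since the sets $E_l$ cover the orthant, (2) then shows that $\phi_a=\phi$ exactly when $n\in E_l$. So $n$ is a fluid path, and Lemma 4.1 gives a contradiction. ∎

## 6. The threshold determines the exponent

Define the continuous, strictly decreasing function

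$$\Gamma(\rho)=\frac{\alpha(1-\beta(\rho))}{\alpha(1-\beta(\rho))+\beta(\rho)}=\frac{\alpha(k+\rho)}{\alpha(k+\rho)+\rho}.$$

It has $\Gamma(0)=1$ and $\Gamma(1/2)<1/2$.

**Theorem 6.1.** *The prior $\Pi_M$ has exponent $\max\{1/2,\Gamma(\kappa)\}$.*

This follows from the bound $W_T\ge c\sqrt T$ and the next two propositions, on letting $\rho\downarrow\kappa$.

**Proposition 6.2.** $W_T\le T^{\max\{1/2,\Gamma(\kappa)\}+o(1)}$.

*Proof.* Fix an instance with best arm $*$, and a small $\delta>0$. By Lemma 2.2 we may count typical rounds only, at a cost of $O(1)$. In each round,

$$\mu_*-\mu_{A_t}\le(\mu_*-\max_a\theta_a)^++|\theta_{A_t}-\mu_{A_t}|.$$

The second term sums to $O(\sqrt{T\log T})$ over typical rounds. Let $X(\Delta)$ be the expected number of typical rounds with $\max_a\theta_a<y$, where $y=\mu_*-\Delta$. Then

$$R_T(\mu)\le C\sqrt{T\log T}+\int_{T^{-1/2}}^1X(\Delta)\,d\Delta.\tag{6}$$

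Each component is a product measure. So the probability of sampling it with $\max_a\theta_a<y$ is at most $\mathbb P_t(A_t=*)$ times its posterior odds of $\theta_*<y$ against $\theta_*\ge y$. We bound these odds and apply (1) with Lemma 2.3, writing $n=\nu_*$.

*The idle arm is best.* Its marginal is $\lambda_q$ with $q\le2m$. For $n=0$ the odds are at most $Cg_0$. For $n\ge1$, put $w=w(n)$ and use the notation of Lemma 2.4. A typical round has $|2\theta_0-1|\le u+2w$ and $|x^*-\hat\mu_0|\le w$. Since $nw^2=C_1^2\log T$, that lemma gives

$$\frac{\int_y^1|2x-1|L}{\int_y^1L}\ge\max\Big\{u-Cw,\ \frac c{\sqrt n+nu}\Big\}\ge\frac{c'(u+2w)}{\log T}.$$

By Jensen's inequality, the odds restricted to typical samples are at most $(C\log T)^{2m}g_n$. So $X(\Delta)\le\Delta^{-2}T^{o(1)}$.

*A working arm is best, and the sample is not from the trap.* The odds are at most $g_n$ for the guard and the gates, and equal $g_n+g_n'$ for the base. These samples contribute $O(\Delta^{-2}\log T)$ to $X(\Delta)$. By (3), so do trap samples with $\theta_0\le1/2-\delta$.

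Everything so far contributes $T^{1/2+o(1)}$ to (6).

*A working arm is best, and the sample is from the trap with $1/2-\delta<\theta_0<y$.* If $\mu_0<1/4$, such a round is typical only while $\nu_0\le C\log T$, and it raises $\nu_0$. So there are $O(\log T)$ of them. Assume therefore that $\mu_0\ge1/4$. We may also assume $\mu_*>y>1/2-\delta$, since otherwise there are no such rounds.

Write $\beta=\beta(\kappa)$ and $\Gamma=\Gamma(\kappa)$, and put

$$N_T=\Big\lceil\frac{\log_2T}{\alpha(1-\beta)+\beta}\Big\rceil.$$

By Lemma 5.3 we may assume (5), at a cost of $O(1)$.

If a silent history reaches $N=N_T$, then the first $(\beta-\delta)N_T$ rewards of the best arm are all failures. This has probability at most $(1/2+\delta)^{(\beta-\delta)N_T}=T^{\Gamma-1+O(\delta)}$. So rounds with $N\ge N_T$ contribute at most $T^{\Gamma+O(\delta)}$.

For $N<N_T$, compare with guard samples that have $\theta_*\ge y$ and all other coordinates below $y$. The idle marginals of the trap and the guard agree. Each other working arm contributes a likelihood of at least $c2^{-\alpha\nu_b}/(\nu_b+1)$. So the trap event has probability at most

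$$C(N+1)^d\,2^{\alpha(N-\nu_*)}\,g_n'\;\mathbb P_t(A_t=*).$$

By (5), $\alpha(N-\nu_*)\le\alpha(1-\beta+\delta)N_T=(\Gamma+O(\delta))\log_2T$. Since $n\le N_T$, the last bound of Lemma 2.3 gives a contribution of at most $T^{\Gamma+O(\delta)}/\Delta$.

Integrate in (6) and let $\delta\to0$. ∎

**Proposition 6.3.** *For every $\rho\in(\kappa,1)$, $W_T\ge T^{\Gamma(\rho)-o(1)}$.*

*Proof.* Fix $\delta\in(0,1/4)$. Put $H=\log_2T$ and

$$\Psi(\nu)=\alpha N+(1-\alpha)\min\nu.$$

Each working pull raises $\Psi$ by an amount in $[\alpha,1]$, and raises $\phi$ by at least 2. We use two large constants $s_0$ and $n_1$, with $n_1$ even. The constants $c,C$ do not depend on them.

**The instance.** Take the states $n_j^*$ of Lemma 4.2. For large $T$, choose $s\in[s_0,\Lambda s_0]$ and $j$ so that the vector $\nu^\circ$, obtained by splitting $sn_j^*$ equally between twins, has $\Psi(\nu^\circ)=(1+2\delta)H$. Then

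$$\nu^\circ_{h^+}=(1-\Gamma(\rho))(1+2\delta)H.\tag{7}$$

Define $\tau>0$ by $\tau^m=T2^{-\phi(\nu^\circ)}$. Since $\phi\ge2N\ge3\Psi$, we have $\tau^m\le T^{-2}$. Consider first the instance with $\mu_0=1/2+\tau$ and all working means 0. Every history on it is silent.

**The start.** Condition on an initial history with $n_1$ idle pulls, half of them successes, and with working counts obtained by splitting $sn_0^*$ equally and rounding down. Only finitely many such histories arise as $T$ varies, and the base gives every arm positive probability. So the probability of this start is bounded below independently of $T$.

For large $n_1$, Hoeffding's inequality shows that with probability at least $3/4$ we have $|\hat\mu_0-\mu_0|\le2\sqrt{\log\nu_0/\nu_0}$ from then on. We follow the process only while this holds. The quantity $\epsilon=|2\hat\mu_0-1|+\nu_0^{-1/2}$ then satisfies

$$c\tau/\sqrt{\log T}\le\epsilon\le C(\tau+\nu_0^{-1/3}).\tag{8}$$

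Let $z$ be the posterior probability of the trap. By Lemma 2.4 and (4),

$$\mathbb P_t(\text{base})\le C\epsilon^mz\le C\nu_0^{-2}z,\qquad\mathbb P_t(\text{gate }r)\asymp z\,\epsilon^{-m}2^{-r(\nu)}\prod_b(\nu_b+1)^{-1}.\tag{9}$$

Since $\epsilon$ is small, a gate sample has $\theta_0<3/4$ with probability at least $1/2$. Thus

$$p\ge cz\,\epsilon^{-m}2^{-\phi}(N+1)^{-d}.\tag{10}$$

**Faults are unlikely.** A *fault* is a working pull that is disobedient or does not come from a gate. Before the first fault, (2) shows that twins differ by at most $\sqrt N+1$. It then shows that every letter used has $\operatorname{dist}(n,E_l)\le A\sqrt N$ for a fixed $A$.

Lemma 4.2 therefore applies, and all counts stay above $cN$. Continued obediently if necessary, the path reaches a state $\tilde\nu$ at which, for large $s_0$,

$$\|\tilde\nu-\nu^\circ\|+|\phi(\tilde\nu)-\phi(\nu^\circ)|+|\Psi(\tilde\nu)-\Psi(\nu^\circ)|\le\delta H.\tag{11}$$

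We claim that before the first fault, each round $t\le T$ has fault probability at most

$$C\nu_0^{-1-\delta/4}z+Ce^{-c\sqrt N}p.\tag{12}$$

Lemma 5.2(a) covers gate samples with $\theta_0<3/4$. By (3) and (9), the first term covers the base, the remaining gate samples, and guard samples with $1-\theta_0>2^{-(1-\delta/2)}$.

Any other guard sample that plays a working arm $a$ has working likelihood at most $2^{-(1-\delta/2)\nu_a-\alpha(N-\nu_a)}$. So these samples have total probability at most $Cz2^{-(1-\delta/2)\Psi}$. If $\Psi\ge(1+\delta)\log_2\nu_0$, this is again within the first term of (12).

Otherwise $\Psi<(1+\delta)H$, so by (11) the path has not reached $\tilde\nu$. Since $\phi-\Psi$ increases along the path, (11) gives $\tau^m2^{\phi-\Psi}\le2^{-\delta H}\le2^{-2\delta\Psi/3}$. Also $\nu_0^{-m/3}\le2^{-m\Psi/6}$ and $\phi\le\bar r\Psi/\alpha\le m\Psi/12$. By (8) and (10), the probability of these guard samples divided by $p$ is at most

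$$C(N+1)^d\big(\tau^m+\nu_0^{-m/3}\big)2^{\phi-(1-\delta/2)\Psi}\le C(N+1)^d\,2^{-\delta\Psi/6}.$$

As $\Psi\ge\alpha N$, this proves (12).

Now $z$ is at most the probability of raising $\nu_0$, and $p$ is the probability of raising $N$. Charging as in (1), the probability of any fault is at most

$$C\sum_{n\ge n_1}n^{-1-\delta/4}+C\sum_{N\ge cs_0}e^{-c\sqrt N}.$$

This is below $1/4$ for large $n_1$ and $s_0$.

**The gates stop in time.** When $\phi\ge\phi(\nu^\circ)+\delta H$, (8) and (9) bound the probability of sampling a gate by $C(\log T)^{m/2}T^{-1-\delta}$. So with probability $1-o(1)$ no gate is sampled at such a state by round $T$.

If there is also no fault, then (11) allows at most $\delta H+O(1)$ working pulls after $\tilde\nu$. By (7) and (11), the event

$$\mathcal E=\{h^+\text{ is played at most }(1-\Gamma(\rho)+5\delta)H\text{ times in }T\text{ rounds}\}$$

therefore has probability bounded below independently of $T$.

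**Changing the instance.** Raise the mean of $h^+$ to $1/2+\delta$. The probability of each silent history is multiplied by $(1/2-\delta)^{\nu_{h^+}}$. So $\mathcal E$ now has probability at least $T^{\Gamma(\rho)-1-O(\delta)}$. On $\mathcal E$, all but $O(\log T)$ rounds cost at least $\delta-\tau$. Hence $W_T\ge T^{\Gamma(\rho)-O(\delta)}$ for all large $T$. ∎

**Remark 6.4.** Sections 5 and 6 use posterior probabilities only up to constant factors. So Theorem 6.1 still holds if each component is replaced by a measure lying between two positive constant multiples of it.

## 7. Every right-computable exponent occurs

**Theorem 7.1.** *Suppose we are given a rational $\eta>0$ and a program for a nonincreasing sequence of rationals $\gamma_i\in[1/2,1]$ with limit $\gamma$. Then one can compute an elementary prior with full support on $[0,1]^{47}$, within total variation distance $\eta$ of the uniform prior, for which*

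$$W_T=T^{\gamma+o(1)}.$$

*Proof.* Let $(\varphi_e)$ be a standard enumeration of the partial computable functions. Two-counter machines simulate Turing machines [19]. So from $e$ we can compute a printer $M_e$ that evaluates $\varphi_e(1),\varphi_e(2),\dots$ in turn, reads each value as a binary block, and prints and tests the nonempty blocks.

The function $\Gamma_e$ attached to $M_e$ is computable from $e$, whatever $M_e$ does when run. The numbers $\Gamma_e^{-1}(\gamma_i)$ are uniformly computable and increase to $\kappa_e=\Gamma_e^{-1}(\gamma)\in[0,1/2]$.

Define a total computable function $f(e,i)$ as follows. Compute a rational lower bound within $2^{-i}$ of $\Gamma_e^{-1}(\gamma_i)$. Return the largest $i$-digit block for which $\omega+2^{-i}$ does not exceed that bound, or the empty block if there is none.

Kleene's recursion theorem [21] effectively provides $e$ with $\varphi_e=f(e,\cdot)$. This $M_e$ approximates $\kappa_e$, so $\Pi_{M_e}$ has exponent $\gamma$ by Theorem 6.1.

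Finally, assume $\eta<1$, and let $U'$ be uniform on $\{|2\theta_0-1|\ge\eta/2\}$. The prior $(1-\eta/2)U'+(\eta/2)\Pi_{M_e}$ is elementary and within $\eta$ of the uniform prior. Since $U'$ is at most a constant times the base, we may count it as part of the base and apply Remark 6.4. ∎

**Corollary 7.2.** *Among elementary priors with full support on $[0,1]^{47}$:*

(a) *no algorithm distinguishes those of exponent $1/2$ from those of exponent $1$;*

(b) *there is one whose exponent exists and is uncomputable;*

(c) *if ZFC is consistent, one can write down a prior of exponent $1$ for which ZFC does not refute that the exponent is $1/2$.*

*Proof.* (a) Given a Turing machine, let $\gamma_i=1/2$ if it halts within $i$ steps, and $\gamma_i=1$ otherwise. Apply Theorem 7.1.

(b) Take $\gamma=1-\sum_e4^{-e}$, summed over the indices $e\ge1$ of halting machines.

(c) Apply (a) to a machine that searches for a contradiction in ZFC. A refutation would prove the consistency of ZFC within ZFC, contrary to Gödel's second incompleteness theorem. ∎

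The rule $\mathrm{ETC}(n)$ plays each arm $n$ times and then commits to an empirically best arm. For fixed $K$, its worst case has order $n+T/\sqrt{n+1}$. So the best worst case $W_T^{\rm ETC}$ of these rules has order $T^{2/3}$ (see [17, Chapter 6]). Call $T_0$ a *crossing horizon* if $W_T<W_T^{\rm ETC}$ for all $T\ge T_0$.

**Corollary 7.3.** *No total computable function of the prior bounds the least crossing horizon for all elementary full-support priors on 47 arms that have one.*

*Proof.* Suppose $f$ is such a function, and take the prior $\Pi$ from Corollary 7.2(a). If the machine halts, a crossing horizon exists, so $W_T<W_T^{\rm ETC}$ for all $T\ge f(\Pi)$. If it does not halt, this inequality fails for all large $T$.

Each comparison is decidable, as in Proposition 2.1. Searching for a failure with $T\ge f(\Pi)$ would therefore recognise the non-halting machines, which is impossible. ∎

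## 8. Verification

The proofs use no numerical computation and have not been machine-checked. Apart from elementary analysis, linear programming duality and Hoeffding's inequality, they rely on the following standard results.

| result | used in |
|---|---|
| quantifier elimination over the reals | Proposition 2.1, Corollary 7.3 |
| the lower bound $c\sqrt T$ for Bernoulli arms [4] | Theorem 6.1 |
| universality of two-counter machines [19]; the recursion theorem [21] | Theorem 7.1 |
| undecidability of halting; Gödel's second incompleteness theorem | Corollaries 7.2 and 7.3 |
| the order $T^{2/3}$ for explore-then-commit [17] | Corollary 7.3 |

## 9. Questions

(1) Is every exponent of an elementary prior right-computable? Proposition 2.1 shows only that it is a limit of a computable sequence.

(2) What is the least number of arms for which Corollary 7.2(a) holds? In particular, is the exponent computable for two arms?

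(3) The point masses let a single success refute the trap. Does Theorem 7.1 remain true for elementary priors that have a density?

## References

[1] S. Agrawal and N. Goyal, *Further optimal regret bounds for Thompson sampling*, AISTATS 2013, 99–107.

[2] G. P. Andrade, R. Frongillo and G. Piliouras, *No-regret learning in games is Turing complete*, arXiv:2202.11871.

[3] E. Asarin, O. Maler and A. Pnueli, *Reachability analysis of dynamical systems having piecewise-constant derivatives*, Theoret. Comput. Sci. **138** (1995), 35–65.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput. **32** (2002), 48–77.

[5] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci. **62** (2001), 442–462.

[6] S. Bubeck and C.-Y. Liu, *Prior-free and prior-dependent regret bounds for Thompson sampling*, NIPS 2013; arXiv:1304.5758.

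[7] X. Dai, D. Chen and Y. Qian, *Dynamic decision-making under model misspecification: a stochastic stability approach*, arXiv:2602.17086.

[8] J. G. Dai, *On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models*, Ann. Appl. Probab. **5** (1995), 49–77.

[9] D. Gamarnik and D. Katz, *Stability of Skorokhod problem is undecidable*, arXiv:1007.1694.

[10] S. Hanneke and L. Yang, *Bandit learnability can be undecidable*, COLT 2023, 5813–5849.

[11] M. Hochman and T. Meyerovitch, *A characterization of the entropies of multidimensional shifts of finite type*, Ann. of Math. **171** (2010), 2011–2038.

[12] J. Honda and A. Takemura, *Optimality of Thompson sampling for Gaussian bandits depends on priors*, AISTATS 2014.

[13] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh and C. Boutilier, *Thompson sampling with a mixture prior*, AISTATS 2022; arXiv:2106.05608.

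[14] P. K. Hooper, *The undecidability of the Turing machine immortality problem*, J. Symbolic Logic **31** (1966), 219–234.

[15] T. Jin, P. Xu, X. Xiao and A. Anandkumar, *Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits*, arXiv:2206.03520.

[16] Korea Superintelligence Labs, *The exact worst case of Thompson sampling on two Bernoulli arms at horizons up to eighteen*, preprint.

[17] T. Lattimore and Cs. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[18] C.-Y. Liu and L. Li, *On the prior sensitivity of Thompson sampling*, ALT 2016.

[19] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[20] C. Moore, *Unpredictability and undecidability in dynamical systems*, Phys. Rev. Lett. **64** (1990), 2354–2357.

[21] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.

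[22] W. R. Thompson, *On the likelihood that one unknown probability exceeds another in view of the evidence of two samples*, Biometrika **25** (1933), 285–294.
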